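# How Many Features Does a Label Relation Graph Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hierarchy and Exclusion (HEX) layer computes one linear score per label from a feature vector and turns the scores into a distribution over legal label assignments. We ask how many features it needs in order to be able to predict every legal assignment. Let $k$ be the largest number of pairwise overlapping labels. We prove that the answer always lies between $k$ and $2k-1$, whatever the number of labels and the depth of the hierarchy, and that every value in this range occurs. We then show that the bound depends on the relations being pairwise. For Horn relations on $n$ labels, with $k$ the VC dimension of the legal assignments, the worst case is $\Theta(k\log n)$, and relations among three labels already attain it. In that setting inference can reduce the number of features exponentially compared with independent classifiers.

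**Keywords:** Label Relations, Low-Rank Output Layers, Polytope Projections

## 1 Introduction

The last layer of a large classifier often has many more labels than input features. Its scores then lie in a low-dimensional subspace, and some label assignments may be impossible to predict, however the network below is trained. For the two standard output layers the situation is clear. A softmax with biases can make each of $n$ classes win using one feature. Independent logistic regressions need $n$ features to produce all $2^n$ assignments.

Deng et al. [10] showed that these layers are the two extremes of one model. Their HEX graphs record that a husky is a dog and that a dog is not a cat, while leaving "husky" and "puppy" free to overlap. Their layer gives probability zero to every assignment that violates a relation. It thus never predicts an illegal assignment, but nothing guarantees that it can predict each legal one.

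We determine how many features this takes. The relevant quantity is the largest number $k$ of pairwise overlapping labels, which is also the VC dimension of the set of legal assignments. It can be small even when an object carries many labels and each label overlaps many others.

We begin with an explicit layer that uses $2k-1$ features. The features locate only the most specific labels of an object, and inference supplies the ancestors. We then construct graphs on which $2k-2$ features fail. Last, we apply the same layer to richer relations, such as the Horn rule "a young dog is a puppy". The results are as follows.

| Relations on $n$ labels, VC dimension at most $k$ | Features needed in the worst case |
|---|---|
| Pairwise (HEX graphs) | exactly $2k-1$, for large $n$ |
| Horn, with $k\ge2$ and $n\ge Ck^8$ | $\Theta(k\log n)$ |
| Arbitrary | $\Omega(\sqrt n/\log n)$, already for $k=8$ |

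Here $C$ is an absolute constant. These results concern what the layer can express. We make no claim about what gradient descent will find.

## 2 Related Work

The limits of low-rank output layers have been studied for softmax [14, 26], multilabel classification [15] and retrieval [4, 24]. The closest work is that of Grivas et al. [15], who make every assignment with at most $s$ active labels predictable using $2s+1$ features. In a HEX graph $s$ is at least the depth of the hierarchy, and it can equal $n$ while $k=2$.

For independent classifiers, the number of features needed is the sign rank up to an additive one. Alon et al. [3] showed that sign rank can be polynomial in $n$ at VC dimension two. Gokhale et al. [13] embed the ancestor relation of a hierarchy in dimension three for trees and $O(t\log n)$ for treewidth $t$. Xiong et al. [25] model HEX relations by hyperbolic regions. Other layers enforce more general constraints [1, 12], and the idea of letting descendants switch on their ancestors appears in [12]. To our knowledge, the number of features needed by the HEX layer has not been determined before.

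Geometrically, we ask for a projection of a $0/1$ polytope that preserves all vertices. Halman et al. [16] showed that dimension $2s$ suffices when every vertex has $s$ ones. Martínez-Sandoval and Padrol [20] proved this optimal for the family of all $s$-subsets of a large set. For $s\ge2$, however, pairwise relations that allow all these subsets allow every subset, so this example gives no lower bound beyond $k$ for HEX graphs. Products of simplices [22] are definable by pairwise relations, but need only $k$ features (Sec. 4).

Our proofs borrow several tools. Encoding sign changes by a polynomial, and counting sign patterns, come from Alon et al. [2]. Planting gadgets in a sparse random hypergraph follows [11, 21]. The sampling estimate for Horn relations follows [8, 9]. The Horn lower bound combines a variant of the interval classes of [3] with the correspondence between random walks and Weyl chambers of Kabluchko et al. [18, 19].

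## 3 Approach

### 3.1 Feature Dimension

We first recall the model of [10] and define the two quantities to be compared. All proofs are in the supplemental material after the references.

A HEX graph $G=(V,E_h,E_e)$ has $n$ labels, an acyclic set $E_h$ of directed hierarchy edges, and a set $E_e$ of undirected exclusion edges. We write $\bar\alpha(v)$ for $v$ together with its ancestors. We identify an assignment, or *state*, with the set $y\subseteq V$ of labels that are on. A state is *legal* if it contains the ancestors of each of its members and does not contain both ends of an exclusion edge. The legal states form the state space $S_G$. We always assume that $G$ is *consistent*, meaning that every label belongs to some legal state.

The layer makes sense for any nonempty state space $S\subseteq 2^V$. Given features $x\in\mathbb R^d$, it outputs the distribution on $S$ with

$$\Pr(y\mid x)\propto e^{F(y;x)},\qquad F(y;x)=\sum_{v\in y}f_v(x),\qquad f_v(x)=w_v^Tx+b_v. \tag{1}$$

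**Definition 1.** *The feature dimension $d(S)$ is the least $d$ for which there are weights $w_v\in\mathbb R^d$, biases $b_v\in\mathbb R$ and points $x_y\in\mathbb R^d$ such that*

$$F(y;x_y)>F(y';x_y)\quad\text{for all distinct } y,y'\in S. \tag{2}$$

*We write $d(G)$ for $d(S_G)$.*

If (2) holds, scaling the weights and biases brings every $\Pr(y\mid x_y)$ arbitrarily close to 1. Conversely, $\Pr(y\mid x_y)>1/2$ for all $y$ implies (2). So $d(S)$ is the least width at which an unconstrained network under the layer can drive the log loss to zero on data containing every legal state.

**Overlap number.** Two distinct labels $u,v$ *overlap* if neither is an ancestor of the other and no exclusion edge joins $\bar\alpha(u)$ to $\bar\alpha(v)$. These are the non-adjacent pairs in the maximally dense equivalent of $G$ defined in [10].

**Definition 2.** *The overlap number $\kappa(G)$ is the largest size of a set of pairwise overlapping labels.*

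The *maximum overlap* $\Omega_G$ of [10] is the largest number of labels that overlap a single label, so $\kappa(G)\le\Omega_G+1$. The gap can be large. Two unrelated softmax groups of $n/2$ labels have $\Omega_G=n/2$ and $\kappa(G)=2$.

Call a set of labels an *antichain* if none of them is an ancestor of another. A set $A$ is *shattered* by $S$ if each of its subsets equals $y\cap A$ for some $y\in S$. The VC dimension of $S$ is the largest size of a shattered set.

**Lemma 1.** *A set of labels is pairwise overlapping if and only if it is an antichain contained in a legal state, if and only if it is shattered by $S_G$. In particular, $\kappa(G)$ is the VC dimension of $S_G$.*

### 3.2 HEX Graphs

**Encoding states.** Independent classifiers must give every score the correct sign. The HEX layer only has to make $y$ beat each competitor $y'$. If the scores have widely separated scales, that contest is decided by the labels of largest scale in the symmetric difference $y\triangle y'$. Labels that never decide a contest may have either sign.

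**Lemma 2.** *Let $V=\{1,\dots,n\}$ and $d\ge1$, and give each label a level $\lambda(v)\in\{0,\dots,L\}$. Suppose that for every $y\in S$ there are signs $s_1,\dots,s_n$ such that*

*(a) the sequence $s_1,\dots,s_n,-1$ changes sign at most $d$ times;*

*(b) for every other $y'\in S$ and every label $v$ of maximum level in $y\triangle y'$, we have $s_v=+1$ if and only if $v\in y$.*

*Then $d(S)\le d$. The weights, biases and features can be integers of $O((L+1)d\log(2n))$ bits.*

For a HEX graph we number ancestors before descendants and set $\lambda(v)=v$. A member of $y$ can then decide a contest only if it is *most specific*, meaning that it has no descendant in $y$. There are at most $k=\kappa(G)$ such labels, which gives $2k$ sign changes. When there are exactly $k$ of them, no further incomparable label can be added, and this saves one more change. Alg. 1 gives the resulting features.

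**Algorithm 1** Encoding a legal state

```
Input:  labels 1..n, ancestors first; overlap number k; legal state y
1: Set s[v] = +1 on the most specific labels of y, and -1 elsewhere.
2: If y has k most specific labels, set s[v] = +1 before the first one.
3: Set s[n+1] = -1. List the numbers 2v+1 for which s[v] != s[v+1].
4: Append copies of 1 until the list has 2k-1 entries.
5: Let P(t) = -(product of (2t - r) over all entries r).
Output: the coefficients of t^0, ..., t^(2k-2) in P
```

In this encoding "dog" may receive a negative score on the image of a husky. Inference turns it on because "husky" gains more than "dog" loses. The weights depend only on $n$ and $k$, so the graph enters only through the numbering and through inference.

**Theorem 1.** *Every consistent HEX graph satisfies $\kappa(G)\le d(G)\le 2\kappa(G)-1$.*

**Tightness.** With $2k-2$ features, each label is a point $(w_v,b_v)\in\mathbb R^{2k-1}$. By Radon's theorem, any $2k+1$ such points split into two parts with intersecting convex hulls, and one part has at most $k$ points. We would like a legal state that forces this part to outscore the other. Making all the required states legal on the same $2k+1$ labels would raise the overlap number. We instead replace each point by a large cluster and spread the comparisons sparsely across the clusters.

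**Theorem 2.** *For all integers $k\ge1$ and $k\le d\le 2k-1$, there is a consistent HEX graph $G$ without hierarchy edges such that $\kappa(G)=k$ and $d(G)=d$.*

Thus exclusion alone produces the worst case, and a hierarchy of any depth adds nothing to it.

**Other pairwise relations.** Theorem 1 holds, with VC dimension in place of $\kappa$, for every state space with at least two states that is defined by constraints on pairs of labels. First complement some labels so that the empty state is legal. Then delete constant labels and merge labels that are always equal. The result is the state space of a consistent HEX graph, and none of these steps changes either dimension.

In polyhedral terms, the convex hull of the solutions of a 2-CNF formula of VC dimension $k$ has a vertex-preserving linear projection into $\mathbb R^{2k}$. The proof of Theorem 2 shows that $\mathbb R^{2k-1}$ does not suffice, even for stable set polytopes.

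### 3.3 Beyond Pairwise Relations

A *Horn relation* has the form $u_1\wedge\dots\wedge u_r\to v$ or $\neg(u_1\wedge\dots\wedge u_r)$. Hierarchy and exclusion edges are the cases involving two labels. A state space defined by Horn relations is closed under intersection, which is the only property our upper bound uses.

**Random levels.** There is now no natural order from general to specific labels. Random levels can take its place at a logarithmic cost.

**Theorem 3.** *Let $S$ be an intersection-closed state space on $n\ge2$ labels with VC dimension $k\ge1$. Then*

$$d(S)\le 7k\big(\lceil\log_2(n+1)\rceil+2\big),$$

*with integer weights, biases and features of $O(k\log^3 n)$ bits.*

This also adds to what we know about HEX graphs. The construction behind Theorem 1 uses $O(nk\log n)$ bits per weight. A logarithmic factor more features makes the dependence on $n$ polylogarithmic.

**What inference saves.** Order the points on each line of a projective plane with $n$ points, and let $I$ consist of all intervals of all lines, including the empty set. Alon et al. [3, Theorem 8] proved that $I$ has VC dimension two and, for suitable orders, sign rank $\Omega(\sqrt n/\log n)$. Here the sign rank is the least rank of a real matrix whose $(y,v)$ entry is positive for $v\in y$ and negative otherwise. The family $I$ is intersection-closed, and affine scores on $d$ features form a matrix of rank at most $d+1$. Theorem 3 therefore gives an exponential separation.

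**Corollary 1.** *There are intersection-closed state spaces on which layer (1) needs $O(\log n)$ features, while independent linear classifiers need $\Omega(\sqrt n/\log n)$.*

**The logarithm is necessary.** In a HEX graph, one ordering of the labels serves all states. Relations among three labels can instead impose many unrelated local orders. The prefixes of a random order trace out a random walk in weight space, and (2) requires every point of the walk to be a vertex of its convex hull. This is unlikely unless the dimension is at least logarithmic in the length of the walk.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. For all $k\ge2$ and $n\ge Ck^8$, some state space $S$ on $n$ labels, defined by Horn relations on at most three labels each, has VC dimension at most $k$ and $d(S)\ge ck\log n$.*

Without closure under intersection, even a logarithmic bound fails.

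**Proposition 1.** *For infinitely many $n$, there is a state space $S$ on $n$ labels with VC dimension at most $8$ and $d(S)=\Omega(\sqrt n/\log n)$.*

## 4 Examples

We now look at the kinds of graph used in [10]. Theorem 1 can be applied separately to groups of labels, and this often gives the exact answer.

**Proposition 2.** *If the labels can be divided into $\chi$ groups with no overlapping pair inside a group, then $d(G)\le\chi$. In particular, $d(G)\le\Omega_G+1$.*

**Taxonomies.** A tree with mutually exclusive siblings needs one feature. This includes the open-world states, such as a dog of no known breed. A union of $k$ unrelated trees of this kind needs exactly $k$ features. A hierarchy without exclusion edges needs exactly $\kappa(G)$, since Dilworth's theorem divides it into that many chains.

**Animals with Attributes.** This graph has 85 pairwise overlapping attributes and 50 mutually exclusive animals, each related to every attribute. The animals overlap nothing, so they can join any group. Hence $d(G)=85$.

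**The ImageNet rule.** For ImageNet, Deng et al. declare two labels exclusive unless they share a descendant. This rule does not improve the worst case. Take a graph from Theorem 2 with $d=2k-1$, give each overlapping pair a new common child, and apply the rule. The new labels overlap nothing, the old overlaps are unchanged, and all old states remain legal. The new graph therefore has overlap number $k$ and needs $2k-1$ features.

## 5 Discussions and Conclusions

Two questions remain. The graphs in Theorem 2 are random and very large, and we do not know how few labels can force $2k-1$ features. We also do not know whether $2k-1$ features always suffice with polylogarithmic precision, since our two constructions achieve these goals separately.

We have shown that the number of pairwise overlapping labels determines the feature dimension of a HEX graph within a factor of two, and we have found its exact range. Pairwise relations keep this dimension independent of the number of labels. Horn relations cost a logarithmic factor, and arbitrary relations can cost a polynomial one.

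## Supplemental Material

We write $[m]=\{1,\dots,m\}$ and $p_v=(w_v,b_v)\in\mathbb R^{d+1}$. For fixed $x$, the score $f_v(x)$ is a linear function of $p_v$. A solution of (2) remains a solution when unused features are added. Since (2) is a finite system of strict inequalities, we may also perturb the $p_v$ to be *generic*, meaning that all their coordinates are algebraically independent over $\mathbb Q$.

### A Bounds for Every HEX Graph

**Proof of Lemma 1.** This is essentially the standard description of the cubes of a median graph [6]. We give a direct proof.

Let $A$ be pairwise overlapping and put $\bar A=\bigcup_{v\in A}\bar\alpha(v)$. An exclusion edge inside $\bar A$ would join $\bar\alpha(u)$ to $\bar\alpha(v)$ for some $u,v\in A$. Overlap rules this out for $u\ne v$, and consistency rules it out for $u=v$. No member of $A$ is a proper ancestor of a member of $\bar A$, since $A$ is an antichain. Hence

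$$y_B=(\bar A\setminus A)\cup B\quad\text{is legal for every }B\subseteq A, \tag{3}$$

and $A$ is shattered.

A shattered set lies in a legal state. It is an antichain because each of its members can be on while the others are off.

Finally, if two incomparable labels $u,v$ lie in a legal state, then so does $\bar\alpha(u)\cup\bar\alpha(v)$. This set therefore contains no exclusion edge, and $u,v$ overlap. ∎

**Proof of Lemma 2.** Put $\Lambda=(2n)^{d+1}$ and define

$$f_v(x)=\Lambda^{\lambda(v)}\Big(-(2v)^d+\sum_{i=0}^{d-1}x_iv^i\Big).$$

Fix $y$ and set $s_{n+1}=-1$. List the numbers $2v+1$ for which $s_v\ne s_{v+1}$. By (a), we can append copies of $1$ to obtain a list $r_1,\dots,r_d$. Let

$$P(t)=-\prod_{i=1}^d(2t-r_i),$$

and let $x_y$ consist of the coefficients of $t^0,\dots,t^{d-1}$ in $P$. Then $f_v(x_y)=\Lambda^{\lambda(v)}P(v)$.

For $v\in[n]$, the number of negative factors $2v-r_i$ equals the number of sign changes in $s_v,\dots,s_{n+1}$. So $P(v)$ has sign $s_v$. Each factor is an odd integer of absolute value less than $2n$, so $1\le|P(v)|\le(2n)^d$.

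Let $y'\ne y$ and let $\ell$ be the maximum level in $y\triangle y'$. By (b), each label of level $\ell$ in $y\triangle y'$ contributes at least $\Lambda^\ell$ to $F(y;x_y)-F(y';x_y)$. The labels of lower level together contribute at most $n\Lambda^{\ell-1}(2n)^d=\Lambda^\ell/2$ in absolute value. This proves (2).

The weights and biases have absolute value at most $\Lambda^{L+1}$, and the features at most $(2n+3)^d$. ∎

**Proof of Theorem 1.** Let $k=\kappa(G)$.

*Upper bound.* Number the labels with ancestors first and put $\lambda(v)=v$. Let $g_1<\dots<g_j$ be the most specific labels of a legal state $y$. They form an antichain, so $j\le k$ by Lemma 1. Set $s_v=+1$ on these labels. If $j=k$, also set $s_v=+1$ for all $v<g_1$. Set all other signs to $-1$.

There are at most $2k-2$ sign changes if $j<k$, and at most $2k-1$ if $j=k$. So (a) holds with $d=2k-1$.

To check (b), let $y'\ne y$ be legal and let $v=\max(y\triangle y')$.

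Suppose $v\in y$. If $v$ had a descendant $u\in y$, then $u>v$ would give $u\in y'$, and hence $v\in y'$. This is false, so $v$ is most specific and $s_v=+1$.

Suppose instead that $v\notin y$ and $s_v=+1$. Then $j=k$ and $v<g_1$, so $y'$ contains $v,g_1,\dots,g_k$. The label $v$ is not an ancestor of any $g_i$, because $v\notin y$. It is not a descendant of any $g_i$, because $v<g_i$. Thus $y'$ contains an antichain of size $k+1$, contradicting Lemma 1.

Lemma 2 now gives $d(G)\le2k-1$.

*Lower bound.* Let $A$ be a pairwise overlapping set of size $k$, and suppose (2) holds with $d$ features. Compare the state $y_B$ of (3) with the states obtained by switching one label of $A$. This shows that $f_v(x_{y_B})$ is positive for $v\in B$ and negative for $v\in A\setminus B$.

So the image of the affine map $x\mapsto(f_v(x))_{v\in A}$ meets every open orthant of $\mathbb R^k$. Such a set lies in no hyperplane $a^Tz=b$ with $a\ne0$, because $a^Tz$ is positive throughout one orthant and negative throughout the opposite one. Hence $d\ge k$. ∎

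**Proof of Proposition 2.** On each group, form a HEX graph with a hierarchy edge for every ancestor–descendant pair of $G$ and an exclusion edge for every other pair. By Lemma 1, legal states of $G$ restrict to legal states of this graph. It is therefore consistent, and its overlap number is one.

By Theorem 1, one feature makes any desired restriction the unique maximizer within its group. Using a separate feature for each group and adding the scores gives (2). Greedy colouring divides the labels into at most $\Omega_G+1$ groups. ∎

### B Proof of Theorem 2

We use the following result.

**Same-type lemma** (Bárány and Valtr [5]). *For all $D$ and $m>D$ there is $c>0$ with the following property. Let $X_1,\dots,X_m\subset\mathbb R^D$ be disjoint nonempty finite sets whose union is in general position. Then there are subsets $Y_i\subseteq X_i$ with $|Y_i|\ge c|X_i|$ such that all tuples in $Y_1\times\dots\times Y_m$ have the same order type. That is, the orientation of any $D+1$ entries depends only on their indices.*

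Put $D=2k-1$ and $m=2k+1$, and let $c$ be the corresponding constant. Define a graph $H$ with *core* vertices $a_1,\dots,a_k$ and *substitutes* $s_{ij}$ for $i\in[k]$, $j\in[m]$. The core is a clique, each $s_{ij}$ is adjacent to every core vertex except $a_i$, and there are no other edges. Thus $H$ has $r=k+km$ vertices and clique number $k$.

**Lemma 3.** *There is a graph $\Gamma$ of clique number $k$, with its vertices partitioned into sets $X_1,\dots,X_m$, that has the following property. For all $Y_i\subseteq X_i$ with $|Y_i|\ge c|X_i|$ and every map $\tau:V(H)\to[m]$, the graph $\Gamma$ contains a copy of $H$ in which each vertex $h$ lies in $Y_{\tau(h)}$.*

*Proof.* Take $|X_i|=N$ with $N$ large, and put $n=mN$, $\rho=(c/m)^r$ and $M=\lceil 8m/\rho\rceil N$. Choose $M$ independent uniformly random maps from $V(H)$ to $\bigcup_i X_i$.

For fixed $(Y_i)$ and $\tau$, each map sends every $h$ into $Y_{\tau(h)}$ with probability at least $\rho$. By the Chernoff bound, the probability that fewer than $\rho M/2$ maps do so is at most $e^{-\rho M/8}\le e^{-n}$. There are at most $2^nm^r$ choices of $(Y_i)$ and $\tau$. So with probability tending to one, every choice is served by at least $\rho M/2$ maps.

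Consider three kinds of defect:

1. a map that is not injective;
2. two maps whose images share two vertices;
3. three maps whose images contain $\{u,v\}$, $\{v,w\}$ and $\{w,u\}$ respectively, for distinct vertices $u,v,w$.

Their expected numbers are at most $Mr^2/n$, $M^2r^4/n^2$ and $M^3r^6/n^3$, all bounded independently of $N$. By Markov's inequality, with probability tending to one there are fewer than $\rho M/2$ defects. Fix an outcome with both properties and discard one map from each defect. Every choice of $(Y_i)$ and $\tau$ is still served.

Let $\Gamma$ have the edges of the remaining copies of $H$. Each edge belongs to a unique copy, because defects of the second kind are absent. The three edges of a triangle cannot belong to three different copies, because defects of the third kind are absent. If two of them belong to the same copy, that copy contains all three vertices, so the third edge belongs to it too. Hence all edges of any clique belong to one copy, and $\Gamma$ has clique number $k$. ∎

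**The case $d=2k-1$.** Let $G$ have no hierarchy edges, and let its exclusion edges be the non-edges of $\Gamma$. Its legal states are the cliques of $\Gamma$, including the empty one. So $G$ is consistent and $\kappa(G)=k$.

Suppose (2) holds with $2k-2$ features and generic $p_v\in\mathbb R^D$. Apply the same-type lemma to the points of $X_1,\dots,X_m$ to obtain $Y_1,\dots,Y_m$.

Any $m=D+2$ points in general position have an affine dependence that is unique up to scaling. By Cramer's rule, its coefficients are nonzero and their signs are determined, up to a common sign, by the order type. So there is a single partition $[m]=A\sqcup B$, with $1\le|A|\le k$, such that every $(v_1,\dots,v_m)\in Y_1\times\dots\times Y_m$ satisfies

$$\operatorname{conv}\{p_{v_t}:t\in A\}\cap\operatorname{conv}\{p_{v_t}:t\in B\}\ne\emptyset. \tag{4}$$

Choose $\tau$ to map the core onto $A$ and, for each $i$, to map $\{s_{ij}:j\in[m]\}$ onto $B$. Take the copy of $H$ given by Lemma 3. Let $y$ be its core, and evaluate all scores at $x_y$.

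Choose $i$ minimizing $f_{a_i}$. Replacing $a_i$ by $s_{ij}$ in $y$ gives another legal state, so (2) implies

$$f_{s_{ij}}<f_{a_i}\le f_{a_l}\qquad\text{for all }j\in[m],\ l\in[k].$$

For each $t\in A$ pick a core vertex in $Y_t$, and for each $t\in B$ pick a substitute $s_{ij}$ in $Y_t$ with this $i$. The score is linear in $p_v$ and strictly separates these two sets of points. This contradicts (4). Together with Theorem 1, we get $d(G)=2k-1$.

**Intermediate values.** Adding an isolated label $u$ to a HEX graph raises $\kappa$ by one. We claim that it also raises the feature dimension by exactly one.

One new feature clearly suffices. Conversely, take a solution of (2) for the enlarged graph and an old state $y$. Then $f_u(x_y)<0<f_u(x_{y\cup\{u\}})$. At both points, $y$ beats every other old state, so it does so along the whole segment between them. The segment meets the hyperplane $f_u=0$. Restricting the old scores to this hyperplane solves (2) for the old graph with one feature fewer.

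Given $k\le d\le2k-1$, put $j=d-k+1$. Take the graph above with overlap number $j$ and add $k-j$ isolated labels. The result has overlap number $k$ and feature dimension $(2j-1)+(k-j)=d$. ∎

### C Proof of Theorem 3

For a set $A$ contained in some state, let $\operatorname{cl}(A)\in S$ be the intersection of all states containing $A$. We use a standard fact [17]:

$$\text{there is }B\subseteq A\text{ with }|B|\le k\text{ and }\operatorname{cl}(B)=\operatorname{cl}(A). \tag{5}$$

Indeed, take a minimal $B\subseteq A$ with this closure. No $v\in B$ lies in $\operatorname{cl}(B\setminus\{v\})$. So $\operatorname{cl}(B')\cap B=B'$ for every $B'\subseteq B$, and $B$ is shattered. It follows from (5) that $|S|\le(n+1)^k$.

Put $L=\lceil\log_2(n+1)\rceil+2$. Form $V=V_0\supseteq V_1\supseteq\dots\supseteq V_L$ by keeping each label independently with probability $1/2$ at each step. For $y\in S$ and $0\le i<L$, define

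$$R_i(y)=(y\cap V_i)\setminus\operatorname{cl}(y\cap V_{i+1}),\qquad R(y)=\bigcup_{i<L}R_i(y).$$

We claim that

$$\mathbb E\big[(3/2)^{|R_i(y)|}\ \big|\ V_0,\dots,V_i\big]\le2^k. \tag{6}$$

Fix $A=y\cap V_i$. A *$p$-sample* of a set keeps each element independently with probability $p$. For $T\subseteq A$, let $g_p(T)$ be the probability that a $p$-sample $B$ of $T$ has $\operatorname{cl}(B)\cap A=T$. A $p$-sample of $A$ has this property with probability $(1-p)^{|A\setminus T|}g_p(T)$, and these probabilities sum to one over $T$.

A $1/4$-sample is a $1/2$-sample of a $1/2$-sample. By (5), the second round preserves the closure with probability at least $2^{-k}$. Hence $g_{1/4}(T)\ge2^{-k}g_{1/2}(T)$. The left side of (6) is therefore

$$\sum_T(3/4)^{|A\setminus T|}g_{1/2}(T)\le2^k\sum_T(3/4)^{|A\setminus T|}g_{1/4}(T)=2^k.$$

Applying (6) for $i=L-1,\dots,0$ in turn gives

$$\mathbb E\sum_{y\in S}(3/2)^{|R(y)|}\le(n+1)^k2^{kL}\le2^{2kL}/4.$$

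So the sum exceeds $2^{2kL}$ with probability at most $1/4$. Also $V_L\ne\emptyset$ with probability at most $n2^{-L}<1/4$. Fix an outcome in which neither event occurs. Then every $y\in S$ has

$$|R(y)|\le\frac{2kL}{\log_2(3/2)}\le\frac72kL.$$

Number the labels arbitrarily, and let $\lambda(v)<L$ be the largest $i$ with $v\in V_i$. For $y\in S$, set $s_v=+1$ exactly on $R(y)$. Condition (a) of Lemma 2 holds with $d=7kL$.

For (b), let $v$ have the maximum level $i$ in $y\triangle y'$. If $v\notin y$, then $s_v=-1$. If $v\in y$, then $v\notin y'$, while $y'$ contains $y\cap V_{i+1}$ and hence its closure. So $v\in R_i(y)$ and $s_v=+1$. Lemma 2 gives both the dimension and the bit length. ∎

### D Proof of Theorem 4

We use two published results. A linear subspace of codimension $D$ is in *general position* with respect to a central hyperplane arrangement if it meets every intersection $X$ of the hyperplanes in dimension $\max(\dim X-D,0)$. The *chambers* of the arrangement are its open regions.

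**Chamber count** (Kabluchko et al. [18]). *Let a nonempty central arrangement in $\mathbb R^N$ have characteristic polynomial $\sum_i(-1)^{N-i}a_it^i$. A linear subspace of codimension $D$ in general position, with $1\le D<N$, meets exactly $2(a_{D+1}+a_{D+3}+\cdots)$ of its $\sum_ia_i$ chambers.*

The characteristic polynomial vanishes at $1$, so the subspace misses exactly $2(a_{D-1}+a_{D-3}+\cdots)$ chambers.

**Warren's bound** [23]. *A list of $P$ real polynomials of degree at most $D$ in $N\le P$ variables takes at most $(4eDP/N)^N$ sign patterns with no zero entry.*

**The state space.** Let $j\ge1$ and let $q\ge\max(j,q_0)$ be prime, where $q_0$ is a sufficiently large absolute constant. The labels are the points of $j$ disjoint copies of $\mathbb F_q^7$, so there are $n_0=jq^7$ of them. The number $M$ of affine lines in $\mathbb F_q^7$ satisfies $q^{12}\le M\le2q^{12}$.

In every copy, give every line an independent uniformly random linear order. A state is legal if its restriction to each copy is an interval of some line, possibly empty. This state space $S$ is defined by the following Horn relations within each copy:

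- $\neg(a\wedge b\wedge c)$ whenever $a,b,c$ are not collinear;
- $a\wedge b\to c$ whenever $c$ lies between $a$ and $b$ on their line.

These relations show that no three labels of one copy are shattered. So $S$ has VC dimension at most $2j$. Put

$$D=\Big\lfloor\frac j2\log_2\frac q2\Big\rfloor-1,$$

so that $1\le D<jq$. We show that, for some choice of the orders, no generic vectors $p_v\in\mathbb R^D$ give a solution of (2). This will prove $d(S)\ge D$.

**One line.** Fix generic vectors $p=(p_v)$ and a line $\ell$. Let $U$ consist of the $jq$ labels on the copies of $\ell$, and put

$$K_\ell=\Big\{z\in\mathbb R^U:\sum_{v\in U}z_vp_v=0\Big\}.$$

Consider the arrangement in $\mathbb R^U$ formed by the hyperplanes $z_v=0$, together with $z_u=z_v$ for distinct $u,v$ in the same copy. It is a product of $j$ braid arrangements of rank $q$. It has $((q+1)!)^j$ chambers and characteristic polynomial $\prod_{i=1}^q(t-i)^j$. Since $p$ is generic and the arrangement is rational, $K_\ell$ has codimension $D$ and is in general position.

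In each copy, choose an order $v_1,\dots,v_q$ of $\ell$ and a cut $i\in\{0,\dots,q\}$. Such choices correspond bijectively to chambers, by imposing in each copy the inequalities

$$z_{v_i}<\dots<z_{v_1}<0<z_{v_q}<\dots<z_{v_{i+1}}. \tag{7}$$

Let $e_h$ be the indicator vector of the prefix $\{v_1,\dots,v_h\}$, with $e_0=0$. The solutions of (7) are exactly the combinations, with all coefficients positive, of the $q$ vectors $e_h-e_i$ with $h\ne i$.

Suppose the chosen orders are those used in $S$, and let $y$ be the union of the $j$ prefixes ending at the cuts. Each vector $e_h-e_i$ equals $\mathbf 1_{y'}-\mathbf 1_y$ for a legal state $y'\ne y$. If (2) holds, every $z$ in the chamber therefore satisfies $\sum_vz_vf_v(x_y)<0$. This sum vanishes on $K_\ell$, so $K_\ell$ misses the chamber.

Call a $j$-tuple of orders of $\ell$ *admissible for $p$* if $K_\ell$ misses all $(q+1)^j$ of its chambers. We have shown that (2) requires the tuple on every line to be admissible.

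The fraction of admissible tuples is at most the fraction of missed chambers. Since $\sum_ia_it^i=\prod_{i=1}^q(t+i)^j$, this fraction is at most

$$\frac{2\sum_{i<D}a_i}{((q+1)!)^j}\le\frac{2^D\sum_ia_i2^{-i}}{((q+1)!)^j}=2^D\prod_{i=1}^q\Big(\frac{i+1/2}{i+1}\Big)^j\le2^D\Big(\frac2{q+2}\Big)^{j/2}\le\frac12.$$

Here we used $\big(\frac{i+1/2}{i+1}\big)^2\le\frac{i+1}{i+2}$. The orders on different lines are independent. So for fixed $p$, all $M$ tuples are admissible with probability at most $2^{-M}$.

**All weights at once.** By the description of (7), $K_\ell$ meets a given chamber exactly when a certain list of $jq$ vectors has a linear dependence with all coefficients positive. Each vector in the list is, up to sign, a sum of the $p_v$ over a subset of one copy of $\ell$. The list has the same span as $\{p_v:v\in U\}$, namely $\mathbb R^D$. Whether such a dependence exists is therefore determined by the signs of the $D\times D$ minors of the list [7, Ch. 3].

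Consequently, the sets of admissible tuples on all lines are determined by the signs of at most $P=M(j2^q)^D$ polynomials of degree at most $D$ in the $Dn_0$ coordinates of $p$. Discard those that vanish identically. The others are nonzero at every generic $p$. Padding the list with constants if necessary, Warren's bound gives at most $(4eP)^{Dn_0}$ sign patterns. The binary logarithm of this number is

$$O(D^2qn_0)=O(j^3q^8\log^2q)=O(q^{11}\log^2q),$$

which is less than $M$ when $q\ge q_0$. By a union bound over the sign patterns, there is a choice of orders for which every generic $p$ has an inadmissible tuple on some line. For this choice $d(S)\ge D$.

**Parameters.** Given $k\ge2$ and $n\ge Ck^8$, take $j=\lfloor k/2\rfloor$. By Bertrand's postulate there is a prime $q$ between $\frac12(n/j)^{1/7}$ and $(n/j)^{1/7}$. For large $C$ we have $q\ge\max(j,q_0)$. Since $n/j\ge n^{7/8}$, we also have $\log q=\Omega(\log n)$. Add $n-n_0$ labels that are always off. The resulting state space has VC dimension at most $k$ and feature dimension at least $D=\Omega(k\log n)$. ∎

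### E Proof of Proposition 1

Let $I$ be the family of intervals from Sec. 3.3, with VC dimension two and sign rank $\Omega(\sqrt n/\log n)$. Let $S$ consist of all sets that differ from a member of $I$ in at most one label.

By the Sauer–Shelah lemma, $I$ induces at most $1+9+36=46$ patterns on any nine labels. So $S$ induces at most $46\cdot10<2^9$ patterns, and its VC dimension is at most $8$.

Suppose (2) holds for $S$ with $d$ features. For $y\in I$, comparing $y$ with $y\triangle\{v\}$ shows that $f_v(x_y)$ is positive if $v\in y$ and negative otherwise. The matrix $(f_v(x_y))$ has rank at most $d+1$. Hence $d+1$ is at least the sign rank of $I$. ∎
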